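\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\nm}[2]{\|#1\|_{#2}}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\VNP}{\mathrm{VNP}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\md}{\,\mathrm{d}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\Om{\Omega}
\def\pa{\partial}
\def\na{\nabla}
\def\eps{\epsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Deep Nitsche Method and Valiant's Conjecture]{Deep Nitsche Method and Valiant's Conjecture: A Polynomial Inverse Trace Inequality for Two Hidden tanh Layers Implies $\VP\ne\VNP$}
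\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error estimate for the deep Nitsche method assumes an inverse trace inequality for the trial set. We study this inequality on the unit cube for tanh networks with bounded hidden weights and arbitrary biases and output weights. We prove it at every depth, with a constant $2^{O(n^2)}$ for $n$ neurons, and show that the constant grows at least exponentially in the depth, already for width two. Our main result is that a constant polynomial in the width, for any fixed number $L\ge2$ of hidden layers, would give an exponential lower bound for arithmetic circuits, and would thus prove Valiant's conjecture $\VP\ne\VNP$ over $\C$. The same follows if Nitsche's energy is merely bounded below for a penalty polynomial in the width. The proof also shows that if $\VP=\VNP$, then for large $n$ every tanh or ReLU network with $n$ neurons, at most $n$ inputs and parameters bounded by $2^n$ lies within $2^{-n}$, on the cube, of a tanh network of polynomial width and logarithmic depth. We do not decide whether the polynomial inequality holds at fixed depth.
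\end{abstract}

\subjclass{65N30, 41A17, 68Q17, 68T07}
\keywords{Deep Nitsche Method, inverse inequality, arithmetic circuits, Valiant's conjecture, depth separation.}
\maketitle

\section{Introduction}
Essential boundary conditions are a basic difficulty of the Deep Ritz Method~\cite{EYu}. A boundary penalty is simple but inconsistent~\cite{MZ}, and a reduction to natural boundary conditions needs several auxiliary problems~\cite{YZ}. {\sc Liao and Ming}~\cite{LM} proposed to minimize the energy of {\sc Nitsche}~\cite{Nitsche} over a set $\mc H$ of deep tanh networks. This energy is consistent, but it is indefinite. Their error estimate therefore assumes the inverse trace inequality
\begin{equation}\label{eq:inverse}
\nm{\na v}{L^2(\pa\Om)}\le\gamma\nm{\na v}{L^2(\Om)}\qquad\text{for all\quad}v\in\mc H,
\end{equation}
together with a penalty $\beta\gtrsim\gamma^2$. As $\sqrt\beta$ multiplies an approximation error in that estimate, an algebraic rate of convergence calls for a constant $\gamma$ that is polynomial in the size of the network.

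Inverse inequalities are known for certain shallow networks. {\sc Mhaskar}~\cite{Mhaskar} and {\sc Erd\'elyi}~\cite{Erdelyi} treated Gaussian networks on the real line, and their results are put forward in~\cite[\S3]{LM} as a route to~\eqref{eq:inverse} with $\gamma=O(n^\alpha)$ for $n$ neurons. Shallow ReLU$^k$ networks with separated parameters are treated in~\cite{LMX}. For deep networks with a sigmoidal activation, the main general tool is the theorem of {\sc Khovanskii}~\cite{Khovanskii}; see~\cite{KM,LL} for its use. It gives bounds that are exponential in the number of neurons. The analogy with polynomials suggests much more. A network with $L$ hidden layers of width $m$ resembles a polynomial of degree $m^{O(L)}$, and one would expect $\gamma\le m^{O(L)}$.

In this work we show that proving such a bound is at least as hard as proving {\sc Valiant}'s conjecture $\VP\ne\VNP$~\cite{Valiant}, the algebraic counterpart of $\mathrm P\ne\mathrm{NP}$. Fix the dimension and a bound on the hidden weights, and let $\gamma_{m,L}$ be the best constant in~\eqref{eq:inverse} on the unit cube. We first prove, with no further hypothesis, that
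\[
c\,m^{L/2}\le\gamma_{m,L}\le2^{C(mL)^2}.
\]
Thus the assumption of~\cite{LM} is true, but it fails with $\gamma=O(n^\alpha)$ if the depth may grow. Our main result, Theorem~\ref{thm:main}, concerns fixed depth. If $\gamma_{m,L}\le m^{O(1)}$ for a single $L\ge2$, then an explicit family of multilinear polynomials in $\VNP$, with $O(k)$ variables, requires arithmetic circuits of size $2^{ck}$. The conclusion already follows if Nitsche's energy has a finite infimum for some $\beta=m^{O(1)}$. It also applies to the residual networks of~\cite{LM} with any fixed number of blocks, however small the bound on their hidden parameters. Finally, if $\VP=\VNP$, then deep networks with at most exponentially large parameters can be approximated by tanh networks of logarithmic depth and polynomial width (Theorem~\ref{thm:collapse}). For approximation by ReLU networks this is false, by the depth separation of {\sc Telgarsky}~\cite{Telgarsky}. Hence a separation of the same strength for tanh would also prove Valiant's conjecture.

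The closest earlier work is that of {\sc Koiran}~\cite{Koiran}. He showed that a polynomial bound on the number of real zeros of sums of products of sparse polynomials implies a lower bound for the permanent. We follow his scheme, which substitutes powers $t^{2^j}$ into a multilinear polynomial and then reduces the depth of a circuit~\cite{VSBR,AV,Tavenas}. With $t=e^x$, however, this leads to exponentially large weights, and for such weights a single neuron already violates~\eqref{eq:inverse} with any polynomial $\gamma$. Bounded weights call for an exponential sum that varies much faster than any of its terms. One candidate comes from $(t-1)^N$, and {\sc Hrube\v s}~\cite{Hrubes} related Koiran's conjecture to the clustering of complex roots. But its coefficients have exponentially many digits in $\log N$, and the methods known to us for such coefficients need either constant-free circuits or the generalized Riemann hypothesis~\cite{Buergisser,Buergisser2}. Our new ingredient, Lemma~\ref{lem:sum}, needs neither. It approximates $e^{Nx}$ by an exponential sum with bounded real exponents, whose coefficients are exponentials of one quartic polynomial. Other links between neural networks and complexity theory include the Boolean barriers to ReLU depth separation in high dimension~\cite{VS} and the hardness of computing with network inputs~\cite{FGZ}. The present obstruction occurs already in one space dimension.

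In \S\ref{sec:energy} we relate Nitsche's energy to~\eqref{eq:inverse} and prove the unconditional bounds. The exponential sum is constructed in \S\ref{sec:sum}. In \S\ref{sec:circuits} we turn circuits into networks and prove the main results, and we close with some remarks.

\section{Nitsche's Energy and the Inverse Trace Inequality}\label{sec:energy}
Let $\Om=(0,1)^d$ with $d\ge1$. Let $\Gamma_D$ be a union of faces that contains the face $\{x_1=1\}$, and let $\Gamma_N=\pa\Om\setminus\Gamma_D$. For the problem
\[
-\Delta u=f\ \text{ in }\Om,\qquad u=g_D\ \text{ on }\Gamma_D,\qquad\pa_\nu u=g_N\ \text{ on }\Gamma_N
\]
with square integrable data, the energy in~\cite{LM} is
\[
I[v]=\wt I_\beta[v]-\int_\Om fv\md x-\int_{\Gamma_N}g_Nv\md\sigma-\int_{\Gamma_D}g_D(\beta v-\pa_\nu v)\md\sigma,
\]
where
\[
\wt I_\beta[v]=\frac12\int_\Om\abs{\na v}^2\md x-\int_{\Gamma_D}v\,\pa_\nu v\md\sigma+\frac\beta2\int_{\Gamma_D}v^2\md\sigma.
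\]

Fix $B>0$. The trial set $\mc H_{m,L}$ consists of all functions
\[
v=a\cdot z^L+a_0,\qquad z^0=x,\qquad z^\ell=\tanh(W_\ell z^{\ell-1}+b_\ell)\in\R^m\quad(1\le\ell\le L),
\]
such that every entry of every $W_\ell$ lies in $[-B,B]$. The other parameters are arbitrary real numbers. The subset on which the entries of the $b_\ell$ also lie in $[-B,B]$ is denoted by $\mc H^0_{m,L}$. Some bound on the weights is necessary for~\eqref{eq:inverse}, as $\tanh(w(x_1-1))$ with $w\to\infty$ shows.

Let $\gamma_{m,L}$ be the best constant in~\eqref{eq:inverse} for $\mc H_{m,L}$, and define the critical penalty
\[
\beta_{m,L}=\inf\{\beta>0\mid\wt I_\beta[v]\ge0\text{ for all }v\in\mc H_{m,L}\}.
\]
We define $\gamma^0_{m,L}$ and $\beta^0_{m,L}$ in the same way from $\mc H^0_{m,L}$. Everything in this section holds for both trial sets. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

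\begin{lemma}\label{lem:beta}
We have $\beta_{m,L}\le\gamma_{m,L}^2$. If $0<\beta<\beta_{m,L}$, then $\inf_{\mc H_{m,L}}I=-\infty$ for all data. If $\wt I_\beta[v]<0$ for some $v$ in the $C^1(\overline\Om)$-closure of $\mc H_{m,L}$, then $\beta_{m,L}\ge\beta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:inverse}, the middle term of $\wt I_\beta[v]$ is at most $\frac12\nm{\na v}{L^2(\Om)}^2+\frac12\gamma^2\nm{v}{L^2(\Gamma_D)}^2$ in modulus, which gives the first claim. The trial set is a cone and $I-\wt I_\beta$ is linear, so $\wt I_\beta[v]<0$ implies $I[tv]\to-\infty$ as $t\to\infty$. The last claim holds because $\wt I_\beta$ is continuous on $C^1(\overline\Om)$ and nondecreasing in $\beta$.
\end{proof}

For a choice $\Theta$ of admissible hidden parameters, let $Z_\Theta$ be the span of $1$ and the components of $z^L$. For $L=0$ this is the space of affine functions. We call a finite-dimensional real space $V\subset C^1(\overline\Om)$ {\em $(m,L)$-realizable} if there is a sequence $\Theta_j$ such that $\dist_{C^1}(g,Z_{\Theta_j})\to0$ for every $g\in V$. The next lemma is the classical finite difference construction; see~\cite{Pinkus}.

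\begin{lemma}\label{lem:power}
Let $V$ be $(m,L)$-realizable, let $g_1,\dots,g_R\in V$, and let $p\ge1$ be an integer with $pR\le m$. Then the span of $g_1^p,\dots,g_R^p$ is $(m,L+1)$-realizable. In particular, the span $V^p$ of all products of $p$ elements of $V$ is $(m,L+1)$-realizable if $p\dim V^p\le m$.
\end{lemma}

\begin{proof}
Choose $\Theta$ and $\wt g_i\in Z_\Theta$ with $\wt g_i^{\,p}$ as close to $g_i^p$ as desired. Fix $b\in(0,B)$ with $\tanh^{(p)}(b)\ne0$. However large the coefficients of $\wt g_i$ may be, the $pR$ functions $\tanh(b+j\eta\wt g_i)$, $1\le j\le p$, are admissible neurons of the next layer once $\eta$ is small. As $\eta\to0$,
\[
\eta^{-p}\sum_{j=0}^p(-1)^{p-j}\binom pj\tanh(b+j\eta\wt g_i)\longrightarrow\tanh^{(p)}(b)\,\wt g_i^{\,p}\qquad\text{in }C^1(\overline\Om).
\]
The term with $j=0$ is constant, so this proves the first claim. By polarization, $V^p$ has a basis of $p$-th powers of elements of $V$, which gives the second.
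\end{proof}

\begin{theorem}\label{thm:bounds}
For all $m,L\ge1$ and $n=mL$,
\begin{equation}\label{eq:bounds}
m^L/d\le\beta_{m,L}\le\gamma_{m,L}^2\le d\,(1+2B)^n\,2^{Cn^2}.
\end{equation}
More generally, \eqref{eq:inverse} holds with this upper bound for $\gamma^2$ on the span of $1,z_1,\dots,z_n$ whenever
\begin{equation}\label{eq:dag}
z_j=\tanh\xi_j,\qquad\xi_j=\sum_{i=1}^dw_{ji}x_i+\sum_{i<j}a_{ji}z_i+b_j,\qquad\abs{w_{ji}},\abs{a_{ji}}\le B.
\end{equation}
\end{theorem}

The form~\eqref{eq:dag} includes residual networks, and also differences of two networks, to which~\eqref{eq:inverse} is applied in~\cite{LM}. We deduce the upper bound from a bound on the valence, in the spirit of~\cite{RY}, by the length--area method~\cite{Hayman}. We use Khovanskii's theorem in the following form~\cite{Khovanskii,GV}. Let $\phi_1,\dots,\phi_r$ be real analytic on $\R^2$, and let the first partial derivatives of each $\phi_j$ be polynomials of degree at most $\delta$ in $\phi_1,\dots,\phi_j$. Then two polynomial equations of degree at most $\delta$ in $\phi_1,\dots,\phi_r$ have at most $2^{r(r-1)/2}\delta^2(4\delta)^r$ nondegenerate common solutions.

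\begin{proof}
Let $N=m^L$. By Lemma~\ref{lem:power}, applied $L$ times with $p=m$ and $R=1$, the function $x_1^N$ lies in the closure of the trial set. Moreover,
\[
\wt I_\beta[x_1^N]\le\frac{N^2}{2(2N-1)}-N+\frac\beta2\Bigl(1+\frac{2(d-1)}{2N+1}\Bigr)\le\frac{\beta d-N}2.
\]
Lemma~\ref{lem:beta} gives the first two inequalities in~\eqref{eq:bounds}.

For the upper bound, fix a point $x^0$ on a face with outer normal $\nu$ and an index $i$. Put $F(t)=\pa_iv(x^0-t\nu)$. It suffices to show that
\begin{equation}\label{eq:line}
\abs{F(0)}^2\le(1+2B)^n\,2^{Cn^2}\int_0^1\abs{F(t)}^2\md t,
\end{equation}
for we may then sum over $i$ and integrate over the $2d$ faces. We may assume that $F$ is not constant.

{\em Step 1: valence.} Let $\rho_0=(1+2B)^{-n}$. We have $\abs{\tanh'\xi}\le2$ for $\abs{\im\xi}\le\pi/4$. By induction on $j$, the restrictions of $\xi_j$ and $z_j$ to our line extend holomorphically to the square $\abs{\re t},\abs{\im t}<\rho_0$, where
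\[
\abs{\xi_j(t)-\xi_j(0)}\le B(1+2B)^{j-1}\abs t<1/\sqrt2<\pi/4.
\]
By the chain rule, $\xi_j'$ is a polynomial in $z_1,\dots,z_{j-1}$ and $F$ is a polynomial in $z_1,\dots,z_n$, both of degree at most $2n$. Parametrize the square by $t=\rho_0(\tanh y_1+\ii\tanh y_2)$ with $y\in\R^2$, and put
\[
T_j=\tanh\re\xi_j,\qquad U_j=\tan\im\xi_j,\qquad R_j=(1+T_j^2U_j^2)^{-1}.
\]
Then $z_j=(T_j+\ii U_j)(1-\ii T_jU_j)R_j$. Hence Khovanskii's theorem applies to the sequence $\tanh y_1,\tanh y_2,T_1,U_1,R_1,\dots,T_n,U_n,R_n$ and to the real and imaginary parts of any equation $F=\text{const}$, with $r=3n+2$ and $\delta\le Cn$. Thus $F$ takes each value at most $p=2^{Cn^2}$ times at noncritical points of the square.

{\em Step 2: doubling.} Write $\nm F\rho=\max_{\abs t\le\rho}\abs{F(t)}$. Let $\rho\le\rho_0$ and $\nm F{\rho/4}<R<\nm F{\rho/2}$. We claim that $\Sigma_R=\{t\mid\abs t<\rho,\ \abs{F(t)}=R\}$ has length at least $\rho/2$. This is clear if it meets every circle $\abs t=\rho'$ with $\rho/2<\rho'<\rho$. Otherwise $\abs F>R$ on one such circle, by the maximum principle. Then every ray from the origin meets $\Sigma_R$ outside the disc $\abs t\le\rho/4$, and the length is at least $\pi\rho/2$.

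By the Cauchy--Schwarz inequality and Step~1, for almost every such $R$,
\[
\frac{\rho^2}4\le\int_{\Sigma_R}\abs{F'}\,\abs{\mathrm dt}\int_{\Sigma_R}\frac{\abs{\mathrm dt}}{\abs{F'}}\le2\pi pR\int_{\Sigma_R}\frac{\abs{\mathrm dt}}{\abs{F'}}.
\]
Dividing by $R$, integrating in $R$ and using the coarea formula, we obtain $\log(\nm F{\rho/2}/\nm F{\rho/4})\le8\pi^2p$. So $\nm F{\rho/2}\le2^D\nm F{\rho/4}$ with $D=\lceil8\pi^2p/\log2\rceil\ge100$.

{\em Step 3: comparison with a polynomial.} Now let $\rho=2^{-9}\rho_0$, and let $T$ be the Taylor polynomial of $F$ at $0$ of degree $2D$. Cauchy's estimates and Step~2 give
\[
\nm{F-T}\rho\le2^{-16D}\nm F{\rho_0/2}\le2^{-8D}\nm F\rho\le2^{1-8D}\nm T\rho.
\]
Bernstein's growth lemma gives $\nm T\rho\le6^{2D}\nm T{L^\infty(0,\rho)}$. Expanding $T$ in Legendre polynomials, we find
\begin{align*}
\nm T{L^\infty(0,\rho)}&\le(2D+1)\rho^{-1/2}\nm T{L^2(0,\rho)}\\
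&\le(2D+1)\rho^{-1/2}\nm F{L^2(0,\rho)}+2(2D+1)(36/256)^D\nm T{L^\infty(0,\rho)}.
\end{align*}
The last coefficient is less than $1/2$. Since $F(0)=T(0)$, this proves~\eqref{eq:line}.
\end{proof}

\section{Exponential Sums with Bounded Exponents}\label{sec:sum}
We recall some notions from~\cite{Valiant,Buergisser}. An arithmetic circuit computes a polynomial from variables and arbitrary complex constants by additions and multiplications of two arguments. We write $\size(P)$ for the least number of operations needed for $P$. A formula is a circuit in which no intermediate result is reused. A {\em Boolean sum of complexity $S$} is a polynomial
\[
P(Y)=\sum_{\eps\in\{0,1\}^r}G(\eps,Y),
\]
where $r\le S$ and $G$ has a formula with at most $S$ operations. The class $\VNP$ consists of the families of Boolean sums of polynomial complexity. The class $\VP$ consists of the families with polynomial degree and circuit size. By Valiant's theorem, a Boolean sum of complexity $S\ge2$ is the permanent of a matrix of order $S^{O(1)}$ whose entries are variables or constants. In particular, $\VP=\VNP$ implies $\size(P)\le S^{O(1)}$ for all such sums.

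The following observation is our source of Boolean sums. A polynomial $Q$ of degree at most four agrees on $\{0,1\}^r$ with $\sum_{\abs J\le4}Q_J\eps^J$, where $\eps^J=\prod_{j\in J}\eps_j$. Therefore
\begin{equation}\label{eq:expformula}
e^{Q(\eps)}=\prod_{\abs J\le4}\bigl(1+(e^{Q_J}-1)\eps^J\bigr),\qquad\eps\in\{0,1\}^r.
\end{equation}
This is an exact formula with $O(r^4)$ operations, whatever the size of the coefficients.

For an integer $k\ge1$ we set
\[
N=2^k,\qquad K=16N,\qquad M=K^2,\qquad h=M^{-2},
\]
and define the quartic polynomial
\[
Q(a,b,s,r;\zeta)=K\zeta(a-\ii b)-K(a^2+b^2)-M(s-\ii b)^2-M(a^2+b^2-r)^2.
\]
Let
\begin{equation}\label{eq:E}
E_k(\zeta,z)=\frac{KMh^4}{\pi^2}\sum_{a,b,s\in h\Z\cap[-8,8)}\ \sum_{r\in h\Z\cap[-1,1)}e^{Q(a,b,s,r;\zeta)}\,e^{(a+s)z}.
\end{equation}

\begin{lemma}\label{lem:sum}
For all sufficiently large $k$ and all $\zeta,z\in\C$ with $\abs\zeta\le N$ and $\abs z\le1$,
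\[
\bigl\lvert E_k(\zeta,z)-e^{\zeta z+z^2/(4M)}\bigr\rvert\le e^{-N}.
\]
\end{lemma}

The exponents $a+s$ are real and lie in $[-16,16]$, while $\abs\zeta$ may be as large as $2^k$. This is a superoscillation in the sense of~\cite{Berry}; what matters here is the form of the coefficients. The first two terms of $Q$ come from Bargmann's reproducing formula~\cite{Bargmann}. The third replaces imaginary exponents by real ones. The fourth produces a radial cut-off, which preserves the cancellation in the angular integration.

\begin{proof}
Put
\[
\chi(t)=h\sqrt{M/\pi}\sum_{r\in h\Z\cap[-1,1)}e^{-M(t-r)^2}.
\]
For real $t$, Poisson summation shows that the same expression summed over all of $h\Z$ equals $1+O(e^{-M})$. Hence $0\le\chi\le2$. For $0\le t\le1/2$ the omitted terms have $\abs{t-r}\ge1/2$, so that $\abs{1-\chi(t)}\le Ce^{-M/8}$. It follows that
\begin{equation}\label{eq:chi}
\abs{1-\chi(t)}\le Ce^{Kt/2-K/4}\qquad\text{for all\quad}t\ge0.
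\end{equation}
For $y=(a,b,s)$ define
\[
\Phi(y)=\frac K\pi\sqrt{\frac M\pi}\,\chi(a^2+b^2)\,e^{K\zeta(a-\ii b)-K(a^2+b^2)-M(s-\ii b)^2+(a+s)z}.
\]
Then $E_k(\zeta,z)=h^3\sum\Phi(y)$, where $y$ runs over $h\Z^3\cap[-8,8)^3$.

We first replace this sum by an integral. Let $y$ be real and $\rho=(a^2+b^2)^{1/2}$. Since $KN\le M$ and $\chi(\rho^2)\le2\sqrt{M/\pi}\,e^{-M(\rho^2-1)_+^2}$, we have
\[
\abs{\Phi(y)}\le KM\,e^{M(2\rho+\rho^2-(\rho^2-1)_+^2+\abs s-s^2)}\le KM\,e^{M(6-\abs y^2/2)}.
\]
For $\abs y\ge8$ this is at most $KMe^{-10M-\abs y^2/4}$. So extending the sum to $h\Z^3$ changes it by at most $e^{-M}$ for large $k$. Next, $\Phi$ is entire. At $y+\ii\eta$ with $\eta\in[-1,1]^3$, the real part of each exponent $Q+(a+s)z$ is at most
\[
-M(\rho^4+s^2)+CM(1+\rho^3+\abs s),
\]
where $\rho$ and $s$ refer to the real point $y$. Hence $\abs{\Phi(y+\ii\eta)}\le e^{CM-\abs y^2}$. Shifting the contour, we see that the Fourier transform satisfies $\abs{\widehat\Phi(\xi)}\le Ce^{CM-\abs\xi_1}$. As $1/h=M^2$, Poisson summation gives, for large $k$,
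\begin{equation}\label{eq:quad}
\Bigl\lvert E_k(\zeta,z)-\int_{\R^3}\Phi\md y\Bigr\rvert\le e^{-M}+\sum_{l\in\Z^3\setminus\{0\}}\abs{\widehat\Phi(2\pi l/h)}\le2e^{-M}.
\end{equation}

It remains to compute the integral. We have
\[
\sqrt{M/\pi}\int_\R e^{-M(s-\ii b)^2+sz}\md s=e^{\ii bz+z^2/(4M)}.
\]
Put $\mu=a+\ii b$. Expanding $e^{K\zeta\overline\mu}$ and $e^{z\mu}$ in power series and integrating in polar coordinates, we obtain
\[
e^{-z^2/(4M)}\int_{\R^3}\Phi\md y=\frac K\pi\int_{\R^2}\chi(\abs\mu^2)\,e^{K\zeta\overline\mu+z\mu-K\abs\mu^2}\md a\md b=\sum_{j\ge0}\lambda_j\frac{(\zeta z)^j}{j!},
\]
where
\[
\lambda_j=\frac{K^{j+1}}{j!}\int_0^\infty t^j\chi(t)e^{-Kt}\md t.
\]
By~\eqref{eq:chi}, $\abs{1-\lambda_j}\le C2^je^{-K/4}$. So the series differs from $e^{\zeta z}$ by at most $Ce^{2N-K/4}=Ce^{-2N}$. Together with~\eqref{eq:quad}, this proves the lemma.
\end{proof}

We now write the summation variables in binary, in the form $a=-8\eps_1+4\eps_2+2\eps_3+\dots$, with last coefficient $h$. We do the same for $b$ and $s$, and for $r$ with leading coefficient $-1$. This identifies the index set of~\eqref{eq:E} with $\{0,1\}^q$, where
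\[
q=16k+77,\qquad a+s=\sum_{j=1}^qw_j\eps_j,\qquad\abs{w_j}\le8,\qquad\sum_{j=1}^q\abs{w_j}\le32.
\]
Define a multilinear polynomial in the $2q$ variables $X_j,Y_j$, homogeneous of degree $q$, by
\begin{equation}\label{eq:P}
P_k(X,Y)=\frac{KMh^4}{\pi^2}\sum_{\eps\in\{0,1\}^q}e^{Q(a,b,s,r;N)}\prod_{j=1}^q\bigl((1-\eps_j)X_j+\eps_jY_j\bigr).
\end{equation}
By~\eqref{eq:expformula}, $P_k$ is a Boolean sum of complexity $O(k^4)$. Hence the family $(P_k)$ belongs to $\VNP$. By construction,
\begin{equation}\label{eq:subst}
P_k(X,Y)=E_k(N,z)\prod_{j=1}^qX_j\qquad\text{whenever\quad}Y_j=e^{w_jz}X_j\text{ for all }j.
\end{equation}

\section{Deep Nitsche Method and Arithmetic Circuits}\label{sec:circuits}
We use the depth reduction of {\sc Valiant, Skyum, Berkowitz and Rackoff}~\cite{VSBR}, in the balanced form found in~\cite{Tavenas}. Let $P$ be homogeneous of degree $q\ge2$. Then there is a set $\mc G\ni P$ of at most $(\size(P)+q)^C$ homogeneous polynomials with the following property. Every $g\in\mc G$ of degree $e\ge2$ is a linear combination of products of at most five members of $\mc G$, whose degrees are at most $e/2$ and add up to $e$.

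The next lemma holds for both trial sets. Its counting argument is the usual one for the reduction of circuits to bounded depth~\cite{AV,Tavenas}.

\begin{lemma}\label{lem:depth}
There is an absolute constant $C_0$ with the following property. Let $P$ be homogeneous of degree $q\ge2$, and let $\phi$ be a tuple of real $C^1$ functions on $\overline\Om$, one for each variable of $P$. Let $t\ge1$, $\kappa\ge2$ and $J\ge0$ be integers with
\[
t\kappa^J\ge q,\qquad m\ge(\size(P)+q)^{C_0\kappa}.
\]
If the space of real polynomials of degree at most $t$ in $\phi$ is $(m,\ell)$-realizable, then the span of $\re P(\phi)$ is $(m,\ell+J)$-realizable.
\end{lemma}

\begin{proof}
Let $V_j$ be the real span of $1$ and of the real and imaginary parts of $g(\phi)$, for all $g\in\mc G$ with $\deg g\le t\kappa^j$. Then $V_0$ is $(m,\ell)$-realizable, and $\re P(\phi)\in V_J$. We claim that $V_{j+1}\subset V_j^{8\kappa}$.

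Let $\tau=t\kappa^j$, and let $g\in\mc G$ have degree $e>\tau$. Expand $g$ by the above property, and keep expanding every factor of degree greater than $\tau$. Each resulting product arises from at most $2e/\tau-1$ expansions. To see this, use induction on $e$, and count the factors of degree greater than $\tau$ after the first expansion. If there is none, the number of expansions is $1$. If there is exactly one, its degree is at most $e/2$, and the number is at most $e/\tau$. If there are at least two, the number is at most $1+(2e/\tau-2)$. In each case it is at most $2e/\tau-1$.

Each expansion adds at most four factors. So for $e\le\kappa\tau$ every product has at most $8\kappa$ factors, and the claim follows. Finally,
\[
8\kappa\dim V_j^{8\kappa}\le8\kappa(2\abs{\mc G}+1)^{8\kappa}\le m
\]
if $C_0$ is large enough, and we apply Lemma~\ref{lem:power} $J$ times.
\end{proof}

\subsection{Lower bounds for the penalty}
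A small circuit for $P_k$ yields a network with a very thin boundary layer, on which Nitsche's energy is negative.

\begin{lemma}\label{lem:layer}
Let $k$ be sufficiently large in terms of $d$ and $B$, and let $q=16k+77$. Suppose that the integers $1\le t\le q$, $\kappa\ge2$, $L\ge2$ and $m$ satisfy
\begin{equation}\label{eq:cond}
t\kappa^{L-1}\ge q,\qquad m\ge t\binom{q+t}t,\qquad m\ge(\size(P_k)+q)^{C_0\kappa}.
\end{equation}
Then $\beta_{m,L}\ge2^{k/3-1}$ and $\beta^0_{m,L+1}\ge2^{k/3-1}$.
\end{lemma}

\begin{proof}
Put $\omega=N^{1/3}$, $\theta=N^{-2/3}$ and $G(x)=e^{\omega(x_1-1)}$. For $\beta=\omega/2$ and $\omega\ge d$,
\begin{equation}\label{eq:negative}
\wt I_\beta[G]\le\frac\omega4-\omega+\omega e^{-2\omega}+\frac\beta2\Bigl(1+e^{-2\omega}+\frac{d-1}\omega\Bigr)\le-\frac\omega9.
\end{equation}

First substitute $X_j=1$ and $Y_j=e^{w_j\theta x_1}$. The polynomials of degree at most $t$ in these functions are spanned by at most $\binom{q+t}t$ exponentials $e^{wx_1}$, and $\abs w\le8q\theta\le B$ for large $k$. Each of them is a limit of single neurons, since
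\begin{equation}\label{eq:exp}
\tfrac12e^{2R}\bigl(1+\tanh(wx_1/2-R)\bigr)\longrightarrow e^{wx_1}\quad\text{in }C^1(\overline\Om)\text{ as }R\to\infty.
\end{equation}
So their span is $(m,1)$-realizable. By Lemma~\ref{lem:depth} and~\eqref{eq:subst}, the closure of $\mc H_{m,L}$ contains
\[
v=e^{-\omega}\re E_k(N,\theta x_1).
\]

Next let $T_j=\tanh(w_j\theta x_1/2)$, and substitute $X_j=1-T_j$ and $Y_j=1+T_j$. Again $Y_j=e^{w_j\theta x_1}X_j$. The $T_j$ form an admissible first layer with zero biases. By Lemma~\ref{lem:power} and~\eqref{eq:cond}, the polynomials of degree at most $t$ in the $T_j$ are $(m,2)$-realizable with bounded biases. Hence the closure of $\mc H^0_{m,L+1}$ contains
\[
v^0=v\prod_{j=1}^q(1-T_j).
\]

Lemma~\ref{lem:sum} and Cauchy's estimate give
\[
\nm{v-Ge^{\theta^2x_1^2/(4M)}}{C^1}\le Ce^{-N}.
\]
Both $e^{\theta^2x_1^2/(4M)}$ and $\prod_j(1-T_j)$ equal $1+O(\theta)$ in $C^1$, because $\sum_j\abs{w_j}\le32$. Also $\nm G{C^1}\le2\omega$ and $\omega\theta=1/\omega$. Thus $v$ and $v^0$ lie within $C/\omega$ of $G$ in $C^1$. Since $\abs G\le1$, $\abs{\na G}\le\omega$ and $\beta=\omega/2$, it follows from~\eqref{eq:negative} that
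\[
\max\{\wt I_\beta[v],\wt I_\beta[v^0]\}\le-\omega/9+Cd<0
\]
for large $k$. Lemma~\ref{lem:beta} completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $d\ge1$, $B>0$, $L\ge2$ and $\alpha>0$. Let $\mc H$ stand for $\mc H_{m,L}$ or for $\mc H^0_{m,L+1}$. Suppose that for every sufficiently large $m$ at least one of the following holds:
\begin{enumerate}
\item the inverse trace inequality~\eqref{eq:inverse} is valid on $\mc H$ with $\gamma^2\le m^\alpha$;
\item $\inf_{\mc H}I>-\infty$ for some data and some penalty $0<\beta\le m^\alpha$.
\end{enumerate}
Then there is $c=c(\alpha)>0$ such that the polynomials~\eqref{eq:P} satisfy
\[
\size(P_k)\ge2^{ck}\qquad\text{for all large }k.
\]
In particular $\VP\ne\VNP$ over $\C$. Moreover, for an absolute constant $c'>0$ and all large $n$, the permanent of order $n$ requires circuits of size $2^{n^{c'}}$.
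\end{theorem}

The theorem covers the residual networks of~\cite{LM} with any fixed number $l\ge1$ of blocks and hidden parameters bounded by $B$. Indeed, those of width $(l+1)m$ contain $\mc H^0_{m,2l+1}$: divide the channels into $l+1$ groups, let the input layer write to the first group, and let the $j$-th block read group $j$ and write to group $j+1$. Since~\eqref{eq:inverse} is invariant under scaling of $v$, hypothesis~(1) is unchanged if the output weights are bounded too. By the trace theorem, (1) holds for some $\alpha$ if $\nm{\na^2v}{L^2(\Om)}\le m^{O(1)}\nm{\na v}{L^2(\Om)}$ on $\mc H$. So an inequality of Mhaskar--Erd\'elyi type for these networks has the same consequences.

\begin{proof}
By Lemma~\ref{lem:beta}, either hypothesis shows that the critical penalty of $\mc H$ is at most $m^\alpha$. Choose an integer $\kappa=\kappa(\alpha)\ge2$ with
\[
\frac{16\log_2(e(\kappa+1))}\kappa<\frac1{5\alpha}.
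\]
For large $k$ put $t=\lceil q/\kappa\rceil$ and $m=\lfloor2^{k/(4\alpha)}\rfloor$. Then $t\kappa^{L-1}\ge q$ and
\[
t\binom{q+t}t\le q\,\bigl(e(\kappa+1)\bigr)^{q/\kappa+1}\le m.
\]
So the first two conditions in~\eqref{eq:cond} hold. The conclusion of Lemma~\ref{lem:layer} fails, because $m^\alpha\le2^{k/4}<2^{k/3-1}$. Hence the third condition fails, that is,
\[
(\size(P_k)+q)^{C_0\kappa}>\lfloor2^{k/(4\alpha)}\rfloor.
\]
This gives the bound on $\size(P_k)$. The other claims follow from Valiant's theorem, since $P_k$ is a Boolean sum of complexity $O(k^4)$.
\end{proof}

Even bounds that are far from polynomial would separate $\VP$ from $\VNP$.

\begin{theorem}\label{thm:quant}
Assume that $\VP=\VNP$ over $\C$, and fix $d$ and $B$. For each $L\ge2$ there is $c_L>0$ such that, for all large $m$,
\[
\gamma_{m,L}^2\ge\beta_{m,L}\ge\exp\Bigl(c_L\Bigl(\frac{\log m}{\log\log m}\Bigr)^L\Bigr).
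\]
Moreover, there is $c>0$ such that $\beta_{m,L}\ge\exp(m^c)$ for all large $m$ and all $L\ge\log_2m$.
\end{theorem}

Theorem~\ref{thm:bounds} gives $\log\gamma_{m,L}=O(m^2L^2)$. By the second claim, an improvement to $\log\gamma_{m,L}\le m^{o(1)}L^{O(1)}$ would already prove Valiant's conjecture.

\begin{proof}
Now $\size(P_k)\le k^{O(1)}$. Take $t=\kappa\le q$ in Lemma~\ref{lem:layer}. Since $\binom{q+\kappa}\kappa\le(q+1)^\kappa$, there is a constant $C_1\ge1$ such that, for large $k$, the conditions~\eqref{eq:cond} hold whenever $\kappa^L\ge q$ and $m\ge k^{C_1\kappa}$. For the first claim choose $\kappa=\lceil q^{1/L}\rceil$ and $k=\lfloor\delta(\log m/\log\log m)^L\rfloor$, with $\delta>0$ small in terms of $L$ and $C_1$. For the second choose $\kappa=2$ and $k=\lfloor m^{1/(2C_1)}\rfloor$, and note that $2^L\ge m\ge q$.
\end{proof}

\subsection{Collapse of depth}
Lemma~\ref{lem:sum} allows complex $\zeta$, and $Q$ is a polynomial in $\zeta$ as well. We may therefore superpose exponentially many Fourier modes within one Boolean sum.

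\begin{theorem}\label{thm:collapse}
Assume that $\VP=\VNP$ over $\C$. There is a constant $C$ such that the following holds for all $n$ sufficiently large in terms of $B$. Let $d\le n$, and let $g$ be a feedforward tanh or ReLU network on $[0,1]^d$ with $n$ neurons, of any depth, with all parameters bounded by $2^n$ in modulus. Then there is $v\in\mc H_{m,L}$ with
\[
m\le n^C,\qquad L\le4\log_2n,\qquad\nm{g-v}{L^\infty(\Om)}\le2^{-n}.
\]
\end{theorem}

For example, $g$ may be Telgarsky's sawtooth function with $2^{cn}$ teeth. To approximate it uniformly within a small constant, a ReLU network of depth $O(\log n)$ needs width $2^{c'n/\log n}$~\cite{Telgarsky}. Any superpolynomial lower bound for tanh networks of depth at most $4\log_2n$ would prove $\VP\ne\VNP$.

\begin{proof}
There is an integer $p$ with $2n\le p\le Cn^2$ such that $\abs g$ and the Lipschitz constant of $g$ are at most $2^p$. Extend $g$ to be even and $2$-periodic in each variable. Put $J=2^{4p}$ and $\mc Y=\{2l/J\mid0\le l<J\}$. Evaluating the network in fixed point arithmetic with $n^{O(1)}$ digits, we obtain a Boolean circuit with $n^{O(1)}$ gates that maps the digits of $y\in\mc Y^d$ to those of a number $\wt g(y)$ with $\abs{\wt g(y)-g(y)}\le2^{-p}$.

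The Fej\'er kernel $F(t)=J^{-2}\sum_{0\le j,j'<J}e^{\ii\pi(j-j')t}$ satisfies
\[
0\le F(t)\le\bigl(J\dist(t,2\Z)\bigr)^{-2},\qquad\sum_{y\in\mc Y}F(t-y)=1.
\]
By the Cauchy--Schwarz inequality, $\sum_{y\in\mc Y}F(t-y)\dist(t-y,2\Z)\le J^{-1/2}$. Therefore
\begin{equation}\label{eq:fejer}
\Bigl\lvert g(x)-\sum_{y\in\mc Y^d}\wt g(y)\prod_{i=1}^dF(x_i-y_i)\Bigr\rvert\le(d+1)2^{-p}.
\end{equation}
Take $k=8p+2$, so that $N=4J^2$, and define for $y\in\mc Y$
\[
F_y(t)=J^{-2}\sum_{0\le j,j'<J}e^{-\ii\pi(j-j')y}\,E_k\bigl(\ii\pi J(j-j'),\,t/J\bigr).
\]
By Lemma~\ref{lem:sum}, $\abs{F_y(t)-F(t-y)}\le1/N$ for $t\in[0,1]$. The sum of these errors over $y\in\mc Y$ is at most $1/J$. Together with~\eqref{eq:fejer}, this shows that $g^\ast(x)=\sum_{y\in\mc Y^d}\wt g(y)\prod_iF_{y_i}(x_i)$ satisfies, for large $n$,
\[
\nm{g-g^\ast}{L^\infty(\Om)}\le(d+1)2^{-p}+2^{p+1}\bigl((1+1/J)^d-1\bigr)\le2^{-n-1}.
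\]

Now expand $g^\ast$ by~\eqref{eq:E} and write all summation indices in binary. The value $\wt g(y)$ is a sum over all assignments of bits to the gates of the Boolean circuit. The summand is a linear form in the output bits, multiplied by one polynomial in at most three bits for each gate, which equals $1$ if that gate is evaluated correctly and $0$ otherwise. Every other coefficient is a constant or the exponential of a polynomial of degree at most four in the bits, so~\eqref{eq:expformula} applies.

As in~\eqref{eq:P}, we thus obtain a Boolean sum $P(X,Y)$ of complexity $n^{O(1)}$, homogeneous of degree $dq$, that equals $g^\ast(x)$ at $X_{ij}=1$, $Y_{ij}=e^{w_jx_i/J}$. By assumption $\size(P)\le n^{O(1)}$. The span of these $dq$ exponentials and the constants is realizable in one layer, by~\eqref{eq:exp}. Lemma~\ref{lem:depth} with $t=1$ and $\kappa=2$ shows that $\re g^\ast$ lies in the closure of $\mc H_{m,L}$, where $m=n^{O(1)}$ and $L=1+\lceil\log_2(dq)\rceil$. Since $dq\le Cn^3$, we have $L\le4\log_2n$ for large $n$.
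\end{proof}

\section{Conclusion}
For tanh networks with bounded hidden weights on the cube, we have shown the following about the hypothesis behind the deep Nitsche method.
\begin{enumerate}
\item The inverse trace inequality holds at every width and depth, with an explicit constant. With unrestricted output weights, a penalty of at least $m^L/d$ is necessary.

\item From two hidden layers on, a constant or an admissible penalty that is polynomial in the width would imply exponential lower bounds for arithmetic circuits, and hence $\VP\ne\VNP$. With bounded hidden biases, the same holds from three hidden layers on.

\item The same obstruction stands in the way of a depth separation of Telgarsky's type for tanh networks.
\end{enumerate}

The second statement is an implication, and it does not decide whether $\gamma_{m,L}$ is polynomial in $m$ for fixed $L\ge2$. The networks we construct rely on extreme cancellation, so they do not predict a failure of training in finite precision. Nor do our results exclude error estimates that restrict the output weights and use something weaker than~\eqref{eq:inverse}.

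\end{document}
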